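# A Short Proof of the Linear Convergence of SMO

Claude

*Autonomous unpublished manuscript*

**Abstract**—López and Dorronsoro showed that, on a linearly separable sample and for an arbitrary kernel matrix, the dual values, weights, KKT gaps and multipliers produced by SMO all converge at a linear rate. We derive their theorem from two elementary inequalities. One bounds the squared KKT gap by the dual decrease over the last $N$ iterations, $N$ being the sample size, and follows from the pigeonhole principle. The other bounds the decrease still to come by the squared KKT gap, and follows by completing squares. The argument needs no previous convergence theorem, no identification of the support vectors, no angle estimate and no polyhedral error bound. It gives an explicit rate and applies unchanged to the $L_1$ soft-margin problem.

## I. INTRODUCTION

Let $(X_i,y_i)$, $i=1,\dots,N$, be a sample whose patterns $X_i$ lie in an inner product space and whose labels are $y_i=\pm1$. We assume that both labels occur and that the patterns are not all equal. If the sample is linearly separable, its hard-margin SVM [1] is the solution $(W^*,b^*)$ of

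$$\min\ \tfrac12\|W\|^2\quad\text{subject to}\quad y_i(W\cdot X_i+b)\ge1,\quad i=1,\dots,N.\tag{1}$$

The dual problem is the case $C=\infty$ of

$$\min\ \mathcal D=\tfrac12\Big\|\sum_i\alpha_iy_iX_i\Big\|^2-\sum_i\alpha_i\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad \sum_i\alpha_iy_i=0.\tag{2}$$

A finite $C>0$ gives the dual of the $L_1$ soft-margin SVM, for which separability is not required. In both cases every dual optimum $\alpha^*$ yields the unique primal weight $W^*=\sum_i\alpha_i^*y_iX_i$. We study Platt's SMO algorithm [2] for (2), with the maximal violating pair rule of Keerthi et al. [3].

Lin proved asymptotic convergence [4], [5], and Chen, Fan and Lin [6] give a linear rate for nondegenerate problems with a positive definite kernel matrix. López and Dorronsoro [7] removed both hypotheses in the hard-margin case. Their proof starts from the convergence of the weights and from the fact that SMO eventually works only on the supporting hyperplanes. It then bounds runs of clipped iterations by counting rearrangements of the multipliers. Its longest part is a compactness argument that keeps the update directions away from orthogonality to the weight error. They treat the related MDM algorithm in the same way [8], and [9] adapts the method to conjugate SMO.

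Later analyses concern neighboring algorithms. The rate for the pairwise Frank–Wolfe method [10] rests on the pyramidal width of a polytope and on a factorial bound for runs of clipped steps. The rates for other two-coordinate selection rules [11]–[14] rest on an error bound or a related growth condition. As noted in [13], the obstacle for the maximal violating pair is that a clipped step may make arbitrarily little progress.

Here we obtain the rates of [7] directly, with convergence as a by-product. We look at $N$ iterations at a time and do not require any of them to be unclipped. The same proof covers finite $C$, a case left open in [7] and for which we know of no earlier proof at this generality.

Several of the ideas have precedents. Counting indices over a stretch of iterations in which the gradient barely moves is the device behind the asymptotic proofs in [4], [6], and Theorem 2 below is a quantitative form of it. Theorem 1 is an inequality of Polyak–Łojasiewicz type [15]. Such inequalities are known for quadratics on polyhedra [16], and face-by-face proofs of them appear, for instance, in [17]. The way we combine the two theorems is standard for descent methods [18], and the summation of step lengths is also used in [7]. None of these results is assumed: we use only the spectral theorem and textbook SVM duality.

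Section II describes the algorithm, Section III states and proves the rates, and Section IV comments on the argument and its limits.

## II. THE SMO ALGORITHM AND ITS BASIC PROPERTIES

We use the signed multipliers $\beta_i=y_i\alpha_i$. The constraints become $\sum_i\beta_i=0$ and $A_i\le\beta_i\le B_i$, where $A_i=\min\{0,y_iC\}$ and $B_i=\max\{0,y_iC\}$. The weight, the dual function and its gradient $g$ are

$$W=\sum_i\beta_iX_i,\qquad \mathcal D(\beta)=\tfrac12\|W\|^2-\sum_iy_i\beta_i,\qquad g_i=W\cdot X_i-y_i.$$

For a feasible $\beta$, let $I_L=\{i:\beta_i<B_i\}$ and $I_U=\{i:\beta_i>A_i\}$ index the coordinates that can be raised and lowered, respectively. Neither set is empty, because $\sum A_i<0<\sum B_i$. The KKT gap is

$$\Delta=u-\ell,\qquad\text{where}\quad u=\max_{i\in I_U}g_i,\quad \ell=\min_{i\in I_L}g_i.$$

If $\Delta\le0$, then $\beta$ is optimal. Indeed, $\mathcal D$ is convex, and for any feasible $\beta'$ every term of $g\cdot(\beta'-\beta)=\sum_i(g_i-\ell)(\beta_i'-\beta_i)$ is then nonnegative. We call an index *free* if it belongs to $I_L\cap I_U$, so that

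$$\ell\le g_i\le u\quad\text{for every free } i.\tag{3}$$

SMO starts from any feasible $\beta^0$. We mark the iteration number by a superscript on vectors and a subscript on scalars. If $\Delta_t\le0$, the algorithm stops at an optimum and there is no rate to prove, so we assume throughout that $\Delta_t>0$ for all $t$.

Iteration $t$ selects indices $U=U_t\in I_U$ and $L=L_t\in I_L$ that attain $u_t$ and $\ell_t$, breaking ties arbitrarily. With $Z^t=X_U-X_L$, it raises $\beta_L$ and lowers $\beta_U$ by

$$\mu_t=\min\big\{\Delta_t/\|Z^t\|^2,\ B_L-\beta_L^t,\ \beta_U^t-A_U\big\}>0.\tag{4}$$

If $Z^t=0$, the quotient is read as $+\infty$. In that case $\Delta_t=y_L-y_U=2$, so the sample is not separable, and $C$ and $\mu_t$ are finite.

The iteration is *unclipped* if $\mu_t$ equals the quotient in (4). Otherwise it is *clipped*, and it sends $\beta_L$ to its upper bound or $\beta_U$ to its lower bound. Since $W^{t+1}=W^t-\mu_tZ^t$, we have $g_U^{t+1}-g_L^{t+1}=\Delta_t-\mu_t\|Z^t\|^2$, and hence

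$$g^{t+1}_{U_t}=g^{t+1}_{L_t}\quad\text{if iteration } t \text{ is unclipped}.\tag{5}$$

In all cases $\mu_t\|Z^t\|^2\le\Delta_t$, which gives

$$\mathcal D_t-\mathcal D_{t+1}=\mu_t\Delta_t-\tfrac12\mu_t^2\|Z^t\|^2\ \ge\ \tfrac12\mu_t\Delta_t\ \ge\ \tfrac12\|W^{t+1}-W^t\|^2.\tag{6}$$

Finally, $\mathcal D$ is bounded below on the feasible set, by weak duality. Thus $\mathcal D_t$ decreases strictly to a finite limit $\mathcal D_\infty$, and we put

$$h_t=\mathcal D_t-\mathcal D_\infty .$$

We do not yet claim that $\mathcal D_\infty$ is the optimal value $\mathcal D^*$.

## III. LINEAR CONVERGENCE RATE

The rate involves two constants. The first is $R=\max_i\|X_i\|$. For the second, restrict the quadratic form $v\mapsto\|\sum_iv_iX_i\|^2$ to each of the finitely many subspaces

$$V_F=\Big\{v\in\mathbb R^N:\ \sum_iv_i=0,\ \ v_i=0\text{ for }i\notin F\Big\},\qquad F\subseteq\{1,\dots,N\},$$

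and let $\lambda$ be the smallest *positive* eigenvalue that occurs. There is one, since two of the patterns differ. Zero eigenvalues are allowed.

These are the two inequalities we need.

**Theorem 1.** For all sufficiently large $t$,

$$h_t\le\frac{N}{2\lambda}\,\Delta_t^2.\tag{7}$$

**Theorem 2.** For all $t\ge0$,

$$\Delta_{t+N}^2\le32NR^2\,(h_t-h_{t+N}).\tag{8}$$

In particular, $\Delta_t\to0$.

Their proofs close this section. We first deduce the main result, for which we set

$$\kappa=\frac{16N^2R^2}{\lambda},\qquad \rho=\Big(\frac{\kappa}{1+\kappa}\Big)^{1/(2N)}<1.$$

**Theorem 3.** Let the sample be linearly separable and $C=\infty$, or let $C$ be finite. Then every SMO sequence $\alpha^t$ converges to a dual optimum $\alpha^*$, and

$$\mathcal D_t-\mathcal D^*=O(\rho^{2t}),\qquad \Delta_t=O(\rho^t),\qquad \|W^t-W^*\|=O(\rho^t),\qquad \|\alpha^t-\alpha^*\|=O(\rho^t).$$

**Proof.** By (7) and (8), $h_{t+N}\le\kappa(h_t-h_{t+N})$ for large $t$, that is, $h_{t+N}\le\rho^{2N}h_t$. Hence $h_t=O(\rho^{2t})$, and (8) gives $\Delta_t=O(\rho^t)$.

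Once $\Delta_t<2$, the vector $Z^t$ is one of finitely many nonzero vectors, so $\mu_t=O(\rho^t)$ by (4). Summing this geometric bound shows that $\beta^t$ converges to a feasible $\beta^*$, with $\|\beta^t-\beta^*\|=O(\rho^t)$.

Let $p\in I_U(\beta^*)$ and $q\in I_L(\beta^*)$. These sets are defined by strict inequalities, so $p\in I_U(\beta^t)$ and $q\in I_L(\beta^t)$ for large $t$, and then $g_p^t-g_q^t\le\Delta_t$. Letting $t\to\infty$ gives $\Delta(\beta^*)\le0$. Thus $\beta^*$ is optimal, $\mathcal D_\infty=\mathcal D^*$, and $W^t-W^*=\sum_i(\beta_i^t-\beta_i^*)X_i$ has norm $O(\rho^t)$. ∎

In [7] the hard-margin bounds are normalized at an iteration from which SMO uses only the indices in $\mathcal H=\{i:y_i(W^*\cdot X_i+b^*)=1\}$. That form, which is Theorems 3 and 4 of [7], follows from what we have just proved.

**Corollary 1.** Let $C=\infty$. There is a $T$ such that, for all $t\ge T$, the set $\mathcal H$ contains $L_t$, $U_t$ and every $i$ with $\alpha_i^t>0$. For any such $T$ there is a $\nu\in[\rho,1)$ such that, for all $t\ge T$,

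$$\|W^t-W^*\|\le\nu^{\,t-T}\|W^T-W^*\|,\qquad \Delta_t\le d\,\nu^{\,t-T}\|W^T-W^*\|,$$

where $d=\sup_t\|Z^t\|$. Also, $\|\alpha^t-\alpha^*\|=O(\nu^t)$.

**Proof.** Let $g^*$ be the gradient at $\beta^*$. Then $\mathcal H=\{i:g_i^*=-b^*\}$, and by complementary slackness this set contains the support of $\alpha^*$. As $W^*\ne0$, some $\alpha_k^*$ is positive, and $k$ is free for large $t$. By (3), an index $i$ that is free or selected at such a $t$ satisfies $|g_i^t-g_k^t|\le\Delta_t$. If this happens infinitely often, then $g_i^*=g_k^*$ and $i\in\mathcal H$. So $T$ exists.

Let $t\ge T$ and $r_t=\|W^t-W^*\|$. Since $g^*$ is constant on $\mathcal H$, we have $g^*\cdot(\beta^t-\beta^*)=0$ and $g^*_{U_t}=g^*_{L_t}$. Therefore

$$h_t=\tfrac12r_t^2,\qquad \Delta_t=(W^t-W^*)\cdot Z^t\le d\,r_t.\tag{9}$$

In particular $r_t$ decreases strictly, so the numbers $(r_t/r_T)^{1/(t-T)}$, $t>T$, are all below $1$. Their upper limit is at most $\rho$ by Theorem 3, so their supremum is below $1$ as well. Take $\nu$ to be the larger of this supremum and $\rho$. ∎

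It remains to prove the two inequalities. We begin with Theorem 2, which uses only Section II.

**Proof of Theorem 2.** During iteration $s$, each gradient component changes by at most $\varepsilon_s=R\|W^{s+1}-W^s\|$. The only index that can enter $I_U$ is $L_s$, and $g^s_{L_s}<u_s$. The only one that can enter $I_L$ is $U_s$, and $g^s_{U_s}>\ell_s$. It follows that

$$u_{s+1}\le u_s+\varepsilon_s,\qquad \ell_{s+1}\ge\ell_s-\varepsilon_s.$$

Consider the block of iterations $t,\dots,t+N-1$, and let $E=\varepsilon_t+\dots+\varepsilon_{t+N-1}$. For any $s,s'$ in the block and any $m$ with $t\le m\le t+N$, we get

$$u_{t+N}\le u_s+E\le g^m_{U_s}+2E,\qquad \ell_{t+N}\ge\ell_{s'}-E\ge g^m_{L_{s'}}-2E,$$

and so

$$\Delta_{t+N}\le\big(g^m_{U_s}-g^m_{L_{s'}}\big)+4E.\tag{10}$$

We now choose $s,s',m$ so that the term in parentheses vanishes.

1) If some iteration $s$ of the block is unclipped, take $s'=s$ and $m=s+1$, and use (5).

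2) Otherwise, each of the first $N-1$ iterations sends a coordinate to a bound. One of these coordinates is selected again later in the block, since otherwise they and the pair selected in the last iteration would be $N+1$ distinct indices. At its next selection this coordinate is still at that bound, so it must move in the opposite direction. Hence $U_s=L_{s'}$ for some $s,s'$ in the block, and any $m$ will do.

Thus $\Delta_{t+N}\le4E$. By the Cauchy–Schwarz inequality and (6),

$$E^2\le NR^2\sum_{s=t}^{t+N-1}\|W^{s+1}-W^s\|^2\le2NR^2(h_t-h_{t+N}),$$

which proves (8). Since $h_t\to0$, we also get $\Delta_t\to0$. ∎

**Proof of Theorem 1.** Let $F$ be the set of free indices at iteration $t$, and let $M_t=\beta^t+V_F$. This affine space is determined by which coordinates of $\beta^t$ are at which bound, so there are finitely many possibilities for it. It therefore suffices to fix a space $M$ that occurs infinitely often and to prove (7) whenever $M_t=M$.

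For such a $t$ and any $v\in V_F$, (3) gives

$$|g^t\cdot v|=\Big|\sum_{i\in F}(g_i^t-\ell_t)\,v_i\Big|\le\sqrt N\,\Delta_t\,\|v\|.$$

So the gradient of the restriction $\mathcal D|_M$ at $\beta^t$ has norm at most $\sqrt N\Delta_t$. Choose orthonormal coordinates $z$ on $M$ in which

$$\mathcal D|_M=c_0+\sum_j\big(\tfrac12\lambda_jz_j^2+c_jz_j\big),$$

where each $\lambda_j$ is either $0$ or at least $\lambda$. If $z^t$ represents $\beta^t$, the gradient bound reads

$$\sum_j(\lambda_jz_j^t+c_j)^2\le N\Delta_t^2.\tag{11}$$

Since $M$ occurs infinitely often and $\Delta_t\to0$, (11) forces $c_j=0$ whenever $\lambda_j=0$. Hence $\mathcal D$ has a minimum on $M$. This minimum is at most $\mathcal D_t$ for infinitely many $t$, so it is at most $\mathcal D_\infty$. (It does not matter whether the minimizer is feasible.) Completing squares and using (11), we conclude that

$$h_t\le\mathcal D_t-\min_M\mathcal D=\sum_{j:\,\lambda_j>0}\frac{(\lambda_jz_j^t+c_j)^2}{2\lambda_j}\le\frac{N}{2\lambda}\,\Delta_t^2.\qquad∎$$

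## IV. DISCUSSION AND CONCLUSIONS

Two choices make the proof short. First, Theorem 2 does not wait for an unclipped iteration. A coordinate that reverses direction controls the gap just as well, and one of the two events happens within $N$ iterations. This removes the factorial counts of [7] and [10].

Second, Theorem 1 compares an iterate with the unconstrained minimum on the affine space of its own free coordinates. It never refers to the solution set, so we need not know in advance that SMO converges or which patterns are support vectors. The angle estimate at the center of [7] now comes out as a consequence: by (7) and (9), in the hard-margin case the cosine of the angle between $W^t-W^*$ and $Z^t$ is eventually at least $\sqrt{\lambda/N}/d$.

The factor $\rho$ depends only on the patterns, and not on the labels, $C$, the starting point or the way ties are broken. As $\log(1+1/\kappa)\ge1/(1+\kappa)$, the stopping test $\Delta_t\le\epsilon$ is met after at most $2N(1+\kappa)\log(1/\epsilon)+O(1)$ iterations as $\epsilon\to0$.

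As in [7], this is an asymptotic statement. The implied constants depend on the run, and we have not estimated the iteration from which (7) holds. Moreover, $\lambda$ can be very small, and we do not claim that $\rho$ is sharp.
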